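\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Alphabetical, Contribution, or Both?\\ Research Quality in the Academic Game with Teams of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The way credit is divided among authors affects who is willing to work with whom. When does an ordering scheme sort researchers by strength? How much research is lost when they choose their own teams, and which scheme loses the least? Ackerman and Br\^anzei gave sufficient conditions for sorting with two types of agents and two authors per paper. We study their game, with indivisible budgets and reward $w^d$ for a project of weight $w$, for arbitrary weights and up to $k$ authors.

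We give necessary and sufficient conditions for any finite number of types, allowing a bounded number of exceptional teams when $k>2$. We then bound the price of anarchy for total reward. For two authors and every $d>1$, a mildly unequal split is strictly better than alphabetical ordering. For fixed $d>1$ and growing $k$, alphabetical ordering has price of anarchy $(1+o(1))(\ln k/\ln(2^d-1))^{d-1}$. Over fractional stable outcomes, which always exist, the best scheme that assigns fixed scores to author positions achieves $\Theta((\log\log k)^{d-1})$. Finally, ordering the teams of size $k$ alphabetically and all smaller teams by contribution, with suitable shares, gives a bound independent of $k$.
\end{abstract}

\section{Introduction}

A research community does not assign its members to projects. It decides how the credit for a finished project is allocated, and the members form teams in response. Two conventions are common. Under \emph{alphabetical} ordering all authors receive the same credit, while under ordering \emph{by contribution} the earlier authors receive more.

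Ackerman and Br\^anzei \cite{AB} introduced the academic game to compare these conventions. Their theorem on research quality \cite[Theorem 1]{AB} concerns heavy and light agents who work alone or in pairs. It gives three ranges for the share of the first author, in which stable outcomes have only same-layer collaborations, only cross-layer collaborations, or no collaborations. They conclude that alphabetical ordering favors hard projects, since it brings the heavy agents together. They leave open the case of larger teams, the precise conditions under which each convention is preferable, and the choice of an optimal scheme.

With more types or more authors, two effects compete. Equal credit makes a strong agent reluctant to accept weaker coauthors, even when they would improve the paper. Unequal credit makes strong agents reluctant to work with each other, since only one of them can come first. How large are these losses, and can one scheme control both?

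\subsection{Our Contributions}

Throughout, each agent has one indivisible budget, a project has at most $k$ authors, and its reward is the $d$-th power of its weight, where $d>1$. Authors of equal weight are listed according to a fixed tie-breaking rule.

We first extend the theorem of \cite{AB} to every $k$ and every finite set of types, with conditions that are both necessary and sufficient (Theorem~\ref{thm:layers}). For general $k$, sorting is characterized up to a bounded number of exceptional projects. For $k=2$ there are no exceptions, and we also determine exactly when the number of hard projects is maximized (Corollary~\ref{cor:pairs}).

We then allow arbitrary weights and study the \emph{price of anarchy}, the worst ratio between the optimal total reward and that of a stable outcome. For $k=2$ we compute it exactly on an interval of shares starting at $\frac12$, where it is strictly decreasing (Theorem~\ref{thm:two}). Thus, by this measure, alphabetical ordering is not optimal for any $d$, even in the original model. If one share must serve for all $d$, the best choice divides credit in the golden ratio.

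Our main result, Theorem~\ref{thm:main}, treats fixed $d$ and large $k$. It separates three levels of performance:
\begin{center}
\begin{tabular}{|l|l|}
\hline
Scheme & Price of anarchy\\ \hline
Alphabetical ordering & $(1+o(1))\,(\ln k/\ln(2^d-1))^{d-1}$\\
Best fixed scores for author positions & $\Theta((\log\log k)^{d-1})$\\
Alphabetical for $k$ authors, power-law shares for fewer & $O(1)$\\ \hline
\end{tabular}
\end{center}
Under unequal credit a stable partition may fail to exist. The last two rows therefore refer to fractional stable outcomes, which always exist. Their upper bounds apply in particular to every stable partition. The two schemes attaining these bounds depend on $k$, but not on the agents' weights.

\subsection{Related Work}

The model is that of \cite{AB}, and we know of no later strengthening of their theorem. The closest efficiency bound for pairs is due to Anshelevich, Bhardwaj, and Hoefer \cite{ABH}. For arbitrary rewards, with shares that differ by a factor of at most $R$, they bound the price of anarchy by $1+R$. If the first author has share $\phi$, this gives $1/(1-\phi)$, which is smallest under equal sharing. Our bound for the academic game is lower for every $\phi$ and is smallest at an unequal split.

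Equal sharing in larger groups goes back to Farrell and Scotchmer \cite{FS}. They showed that stable partitions exist, and that partners of different abilities tend to sort themselves into groups that are too small. The first row of the table quantifies this effect in the academic game. For arbitrary rewards under equal sharing, Caskurlu and Kizilkaya \cite{CK} show that the price of anarchy equals the number of agents. Chau and Elbassioni \cite{CE} obtain $\Theta(\log k)$ for the different problem of splitting monotone costs equally. Like these papers, we use the standard device of charging a project to an agent who declines to join it.

Fractional stability is taken from Aharoni and Fleiner \cite{AF}, who derive existence from Scarf's lemma. Our optimal scores mix equal credit with the harmonic credit of bibliometrics; see Hagen \cite{Hagen}. Other aspects of scientific credit are studied by Kleinberg and Oren \cite{KO}, who consider the choice of problems, and by Ray and Robson \cite{RR}, who propose certified random ordering.

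\section{Model}

There is a set $N=\{1,\dots,n\}$ of agents with weights $w_1\ge\dots\ge w_n>0$, and a maximum team size $k\ge2$. A \emph{project} is a nonempty set $P\subseteq N$ of at most $k$ authors. It is a \emph{collaboration} if $|P|\ge2$.

Authors are listed by increasing index, so the numbering serves as a fixed tie-breaking rule, as in \cite[Section 3.3]{AB}. For any $S\subseteq N$, let $w(S)=\sum_{i\in S}w_i$, and let $r_i(S)=|\{j\in S:j\le i\}|$ be the position of $i\in S$.

\subsection{Reward Function}

The reward of $P$ is $w(P)^d$, where $d>1$. A \emph{scheme} specifies, for each $s\le k$, shares $\phi_{s,1}\ge\dots\ge\phi_{s,s}>0$ that sum to $1$. Author $i$ of $P$ receives
\[
v_i(P)=\phi_{|P|,\,r_i(P)}\cdot w(P)^d .
\]
\emph{Alphabetical ordering} is the scheme $\phi_{s,j}=1/s$. A scheme is \emph{positional} if there are scores $a_1\ge\dots\ge a_k>0$ with $\phi_{s,j}=a_j/A_s$, where $A_s=a_1+\dots+a_s$. Equal, harmonic, and geometric credit are all positional. For $k=2$ we write $\phi=\phi_{2,1}\in[\frac12,1)$. We also write $H_s=1+\frac12+\dots+\frac1s$.

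\subsection{Coalition Structures}

\begin{definition}
A \emph{coalition structure} is a partition of $N$ into projects. The utility $u_i$ of agent $i$ is what $i$ receives from its project. An agent $i\in S$ \emph{refuses} a project $S$ if $u_i\ge v_i(S)$, and $S$ \emph{blocks} if none of its authors refuses it. The structure is \emph{stable} if no project blocks.
\end{definition}

For $k=2$ this is pairwise stability. The \emph{quality} $Q$ of a structure is the sum of its rewards, and $\OPT$ is the largest quality of any structure. Given $k$, $d$, and a scheme, the \emph{price of anarchy} $\rho$ is the supremum of $\OPT/Q$ over all games and all their stable structures.

Divide $N$ into consecutive \emph{tiers} $O_1=\{1,\dots,k\}$, $O_2=\{k+1,\dots,2k\}$, and so on, where the last nonempty tier may be incomplete. Then
\begin{equation}\label{eq:opt}
\OPT=\sum_t w(O_t)^d .
\end{equation}
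Indeed, the $t$ heaviest projects of any structure weigh at most $w(O_1\cup\dots\cup O_t)$ in total, so \eqref{eq:opt} follows from the majorization inequality for convex functions.

\begin{example}
Let $d=2$ and $k=3$, and let the weights be $3,1,1$. Under alphabetical ordering, agent $1$ receives $9$ alone, $8$ with one coauthor, and $25/3$ with two. The stable structure is $(\{1\},\{2,3\})$, of quality $13$. Under the scores $(4,1,1)$, the project $\{1,2,3\}$ pays $(50/3,\,25/6,\,25/6)$. It is stable and has quality $25$.
\end{example}

\section{Indivisible Budgets}

We first ask who collaborates with whom, and then how much quality is lost.

\subsection{Layers}

Fix a finite nonempty set $\Lambda$ of weights, called \emph{layers}. In this subsection, all weights belong to $\Lambda$, and ``every stable structure'' ranges over games with any number of agents in each layer. A project is \emph{same-layer} if its authors have equal weights, and \emph{cross-layer} otherwise. Let
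\[
g=\max_{1\le s\le k}\phi_{s,s}\,s^d\ \ge 1 .
\]
Thus $gw^d$ is the most that the last author can receive in a project within layer $w$. A project $P$ is \emph{competitive} if $v_i(P)\ge g\,w_i^d$ for all $i\in P$. This property depends only on the list of weights in $P$.

\begin{lemma}\label{lem:comp}
In every stable structure, at most $(k-1)|\Lambda|$ projects are not competitive.
\end{lemma}
\begin{proof}
Let $\sigma\le k$ attain the maximum defining $g$. If $\sigma$ agents of weight $w$ had utility below $gw^d$, they would block. So each layer has at most $k-1$ such agents, and each project that is not competitive contains one.
\end{proof}

\begin{theorem}\label{thm:layers}
Fix $k\ge2$, $d>1$, a scheme, and a finite set $\Lambda$ of layers.
\begin{enumerate}
\item If no cross-layer project is competitive, every stable structure has at most $(k-1)|\Lambda|$ cross-layer projects. Otherwise, there are arbitrarily large stable structures in which all projects are cross-layer.
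\item Every stable structure has only cross-layer collaborations if and only if $\phi_{s,s}s^d<1$ for all $2\le s\le k$.
\item Every stable structure is free of collaborations if and only if no collaboration is competitive.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Case 1.} The first claim follows from Lemma~\ref{lem:comp}. For the second, let $L$ be inclusion-minimal among the sets of layers used by competitive cross-layer projects, and fix $w^*\in L$. Among the competitive projects that use exactly the layers $L$, let $P$ maximize the smallest payoff to an author of weight $w^*$. Consider a game and a structure consisting of any number of disjoint copies of $P$.

A blocking project $S$ would pay each author $i$ strictly more than $gw_i^d$. So $S$ is competitive, and it is cross-layer by the definition of $g$. By minimality, $S$ uses all of $L$. Its smallest payoff to an author of weight $w^*$ then exceeds that of $P$, a contradiction.

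\emph{Cases 2 and 3.} Call a collaboration \emph{acceptable} if it pays each author $i$ at least $w_i^d$. Every collaboration in a stable structure is acceptable. Conversely, take an acceptable collaboration and an inclusion-minimal acceptable collaboration $P$ inside it. Then $P$ is a stable structure in the game consisting of its own authors, because a blocking project would be a smaller acceptable collaboration.

A same-layer collaboration of size $s$ is acceptable exactly when $\phi_{s,s}s^d\ge1$, which proves Case 2. For Case 3, we check that an acceptable collaboration exists if and only if a competitive one does. If $g=1$, the two notions coincide. If $g>1$, a same-layer project whose size attains $g$ is a collaboration with both properties.
\end{proof}

For pairs, the conditions become explicit. A project is \emph{hard} if it has two authors from the top layer. For $0<\mu<1$, define the possibly empty interval
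\[
I(\mu)=\left[\frac1{(1+\mu)^d},\ 1-\Big(\frac{\mu}{1+\mu}\Big)^d\right].
\]

\begin{corollary}\label{cor:pairs}
Let $k=2$, and let the two largest layers be $1$ and $\lambda<1$. Every stable structure has:
\begin{enumerate}
\item only same-layer collaborations if and only if $\phi\notin I(w'/w)$ for all layers $w'<w$;
\item only cross-layer collaborations if and only if $\phi>1-2^{-d}$;
\item no collaborations if and only if both of these conditions hold;
\item the maximum number of hard projects if and only if
$\phi<\min\left\{1-2^{-d},\ \frac{2^d}{2^d+(1+\lambda)^d}\right\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
A pair with weights $w'<w$ is acceptable exactly when $\phi\in I(w'/w)$, and an acceptable pair is a stable structure on its own. With Theorem~\ref{thm:layers}, this gives the first three claims.

The last condition says that $(1-\phi)2^d>\max\{1,\phi(1+\lambda)^d\}$. If it holds, any two top-layer agents outside hard projects block. Suppose it fails. If $(1-\phi)2^d\le1$, two top-layer agents working alone are stable. Otherwise $g=(1-\phi)2^d\le\phi(1+\lambda)^d$. Since also $(1-\phi)(1+\lambda)^d\ge g\lambda^d$, the pair with weights $1,\lambda$ is competitive. By the proof of Case 1 of Theorem~\ref{thm:layers}, two copies of it are stable. In both games a hard project is feasible but not solved.
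\end{proof}

For $\Lambda=\{1,\lambda\}$, this implies \cite[Theorem 1]{AB} and widens its first two ranges. For instance, the first range there requires $\phi<(1+\lambda)^{-d}$, so it contains no scheme when $d=2$ and $\lambda=\frac12$. For these values, hard projects are maximized exactly when $\phi<16/25$.

Theorem~\ref{thm:layers} also identifies what is special about alphabetical ordering. Say that a scheme \emph{sorts} if, for each finite $\Lambda$, all but a bounded number of projects in every stable structure are same-layer and have $k$ authors. The bound may depend on $\Lambda$, but not on $n$.

\begin{corollary}\label{cor:sort}
A scheme sorts if and only if $\phi_{k,j}=1/k$ for all $j$.
\end{corollary}
\begin{proof}
If these shares are equal, then $g\ge k^{d-1}$, so a competitive project satisfies $w(P)^d\ge k^{d-1}\sum_{i\in P}w_i^d$. By the power mean inequality, it has $k$ authors of equal weight. Now apply Lemma~\ref{lem:comp}.

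Suppose the shares are unequal. If some $\sigma<k$ attains $g$, then any number of same-layer projects of size $\sigma$, all in one layer, form a stable structure. Otherwise $g=\phi_{k,k}k^d$. The cross-layer project with weights $w_j=\phi_{k,j}^{1/d}$ has reward at least $g$, and so pays author $j$ at least $gw_j^d$. By Theorem~\ref{thm:layers}, the scheme does not sort.
\end{proof}

\subsection{Stability}

From now on the weights are arbitrary. Under alphabetical ordering, a stable structure is obtained by repeatedly forming a project with the highest payoff per author among the remaining agents \cite{FS}. Under other schemes there may be no stable structure \cite[Theorem 6]{AB}. A scheme should not look efficient merely because it has few stable outcomes, so we also consider a relaxation in which teams take turns over time.

\begin{definition}
A \emph{schedule} assigns an \emph{intensity} $x_P\ge0$ to each project, with $\sum_{P\ni i}x_P=1$ for each agent $i$. A project is \emph{active} if $x_P>0$. We set
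\[
u_i=\min\{v_i(P): i\in P,\ x_P>0\},\qquad Q=\sum_P x_P\,w(P)^d .
\]
Refusal, blocking, and stability are defined from $u$ as before. We write $\rho^*$ for the supremum of $\OPT/Q$ over all games and all their stable schedules.
\end{definition}

Thus a team blocks if each member would prefer it to some project on which that member now spends time. Coalition structures are the schedules with intensities in $\{0,1\}$, so $\rho\le\rho^*$. Every schedule satisfies $\sum_i u_i\le Q$.

\begin{lemma}\label{lem:exist}
Under every scheme, every game has a stable schedule.
\end{lemma}
\begin{proof}
Aharoni and Fleiner \cite{AF} prove the following. Suppose each vertex of a finite hypergraph linearly orders the edges containing it. Then there are edge values $x_e\ge0$, summing to at most $1$ at each vertex, such that each edge $e$ has a vertex at which the edges ranked at least as high as $e$ have total value $1$.

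Apply this to the projects, ranked by $v_i$ with ties broken arbitrarily. The edge $\{i\}$ forces the sum at $i$ to equal $1$. For any project, the vertex given by the theorem refuses it.
\end{proof}

\subsection{Research Quality with Two Authors}

Sorting does not ensure high quality, because a strong agent without a peer may decide to work alone. For $k=2$, the resulting loss is measured by
\[
B(\phi)=\frac{1}{\phi+(1-\phi^{1/d})^d}.
\]

\begin{theorem}\label{thm:two}
Let $k=2$ and $\phi\in[\frac12,1)$.
\begin{enumerate}
\item For every $d>1$, we have $B(\phi)\le\rho\le\max\{B(\phi),\frac{\phi}{1-\phi}\}$.
\item $\sup_{d>1}\rho=\max\{\frac1\phi,\frac{\phi}{1-\phi}\}$.
\item If all weights are distinct, every stable schedule has $\OPT/Q\le\max\{B(\phi),\frac1{2(1-\phi)}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the following fact. If $w_i\ge w_j$ and $V=(w_i+w_j)^d$, then
\begin{equation}\label{eq:B}
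\max\{\phi V,\,w_i^d\}+w_j^d\ \ge\ V/B(\phi).
\end{equation}
To see this, scale so that $w_i+w_j=1$. If $w_i\le\phi^{1/d}$, then $w_j\ge1-\phi^{1/d}$ and the claim follows. Otherwise, use that $z^d+(1-z)^d$ increases on $[\frac12,1]$.

\emph{Case 1.} Two agents with weights $\phi^{1/d}$ and $1-\phi^{1/d}$ are stable when working alone. This gives the lower bound.

For the upper bound, let $\theta=\max\{B(\phi),\phi/(1-\phi)\}\ge1$ and use induction on $n$. Call a pair $\{c,e\}$ of a stable structure, with $c<e$, \emph{removable} if the tier $O$ containing $c$ satisfies $w(O)^d\le\theta(w_c+w_e)^d$. Deleting such a pair leaves a stable structure of a smaller game. It lowers $\OPT$ by at most $w(O)^d$. Indeed, either $O=\{c,e\}$, or the other member of $O$ precedes $e$ and can take the place of $e$ in its tier. So the induction hypothesis gives the result.

Suppose that no pair is removable. Set $y_i=w_i^d$ if $i$ works alone or is a first author. If $e$ is second author to $c$, set $y_e=(w_c+w_e)^d-w_c^d$. Then $\sum_i y_i=Q$, and $y_i\ge w_i^d$ for all $i$. By \eqref{eq:opt}, it suffices to show $y_i+y_j\ge V/\theta$ for each tier $\{i,j\}$, where $j=i+1$ and $V=(w_i+w_j)^d$. The tier is not in the structure, since it would be removable.

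First let some $e\in\{i,j\}$ be second author to an agent $c$. Then $c<i$. The function $z\mapsto(z+w_e)^d-z^d$ is increasing, so $y_e\ge V-w_{e'}^d$, where $e'$ is the other member of the tier. Hence $y_i+y_j\ge V$.

Otherwise, each of $i,j$ works alone or is a first author. Since no pair is removable, a first author among them has utility below $\phi V/\theta\le(1-\phi)V$, and does not refuse $\{i,j\}$. So the tier is refused by an agent who works alone. If this is $i$, then $w_i^d\ge\phi V$ and \eqref{eq:B} applies. If it is $j$, then $y_i+y_j\ge2w_j^d\ge2(1-\phi)V\ge V/\theta$.

\emph{Case 2.} We have $B(\phi)<1/\phi$, and $B(\phi)\to1/\phi$ as $d\to\infty$. By Case 1, it remains to approach $\phi/(1-\phi)$ when $\phi>\frac12$. Let $t=(1-\phi)/\phi$. Take $d$ so large that $(1-\phi)2^d>1$, and let $\lambda=2t^{1/d}-1\in(0,1)$.

With weights $1,1,\lambda$, consider the structure $(\{1\},\{2,3\})$. Here $u_2=(1-\phi)2^d>1$ and $u_3\ge(1-\phi)(2\lambda)^d>\lambda^d$. Agent $2$ refuses $\{1,2\}$ and agent $3$ refuses $\{1,3\}$, so the structure is stable. Its ratio is at least $2^d/(1+t2^d)$, which tends to $1/t$.

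\emph{Case 3.} Stability gives $u_i\ge w_i^d$ for every agent. Consider a tier $\{i,j\}$ with $j=i+1$ and reward $V$. We claim that $u_i\ge u_j$. This is clear if $x_{\{i,j\}}=1$. Otherwise $j$ has an active project without $i$. Replacing $j$ by $i$ in it preserves all positions and strictly increases the reward. Only $i$ can refuse the new project, which proves the claim.

If $j$ refuses the tier, then $u_i+u_j\ge2(1-\phi)V$. If $i$ refuses it, then $u_i+u_j\ge V/B(\phi)$ by \eqref{eq:B}. Summing over the tiers completes the proof.
\end{proof}

The function $B$ is strictly decreasing and $B(\frac12)>1$, while $\phi/(1-\phi)$ increases from $1$ to infinity. They therefore meet at a unique $\phi_d>\frac12$.

\begin{corollary}\label{cor:golden}
Let $k=2$. For every $d>1$ and $\phi\in[\frac12,\phi_d]$, we have $\rho=B(\phi)$. In particular, every share in $(\frac12,\phi_d]$ has a smaller price of anarchy than alphabetical ordering. The unique share minimizing $\sup_{d>1}\rho$ is $(\sqrt5-1)/2$. It achieves $(1+\sqrt5)/2$, compared with $2$ for alphabetical ordering.
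\end{corollary}

For $d=2$, moving from $\phi=0.5$ to $\phi=0.6$ lowers $\rho$ from about $1.707$ to about $1.537$. The golden ratio itself depends on the presence of ties and their fixed resolution. For distinct weights, Case 3 shows that $\phi=\frac23$ guarantees a ratio of at most $\frac32$.

\subsection{Research Quality with Larger Teams}

Corollary~\ref{cor:sort} shows that sorting requires equal shares only for teams of full size. The other shares can be used to encourage small teams to merge. Given $\alpha\in(1,d)$, define the \emph{hybrid scheme} by
\[
\phi_{k,j}=\frac1k,\qquad\qquad \phi_{s,j}=\frac{j^{-\alpha}}{\sum_{r=1}^s r^{-\alpha}}\quad\text{for } s<k .
\]
The following theorem is proved in the appendix.

\begin{theorem}\label{thm:main}
Fix $d>1$, and consider games with indivisible budgets of arbitrary weights. Asymptotic statements are for $k\to\infty$, with constants depending only on $d$.
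\begin{enumerate}
\item Alphabetical ordering has $\rho=(1+o(1))\left(\dfrac{\ln k}{\ln(2^d-1)}\right)^{d-1}$.
\item Every positional scheme has $\rho^*=\Omega((\log\log k)^{d-1})$. The scores $a_j=1/j+H_k/k$ achieve $\rho\le\rho^*=O((\log\log k)^{d-1})$.
\item For each $\alpha\in(1,d)$ there is a constant $C(d,\alpha)$ such that the hybrid scheme has $\rho\le\rho^*\le C(d,\alpha)$ for all $k\ge2$.
\end{enumerate}
\end{theorem}

The range of $\alpha$ has a simple explanation. When $m$ teams of similar weight merge, the reward grows by a factor of order $m^d$. After some authors are dropped, the position of each remaining author grows by a factor of at most $2m$. Since $\alpha>1$, the normalizing sum is bounded, so each share shrinks by a factor of order at most $m^\alpha$. Since $\alpha<d$, everyone gains once $m$ is a large constant. Teams that are too large to merge in this way have many poorly paid authors, who would rather form an alphabetical team of size $k$.

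\section{Discussion}

The advantage of alphabetical ordering found in \cite{AB} persists for any team size and any finite number of layers: equal shares on full teams are exactly what is needed for sorting. Worst-case quality gives a different ranking. Alphabetical ordering is already suboptimal for two authors. As teams grow, no positional scheme keeps the loss bounded over stable schedules, while the hybrid scheme both sorts and has bounded loss.

Theorem~\ref{thm:main} is asymptotic and its constants are large, so it does not rank schemes for small teams. It would be interesting to find the optimal scheme for each fixed $k$ and $d$. We also do not know whether the lower bound for positional schemes holds for $\rho$ as well as $\rho^*$, or whether a scheme with bounded loss can guarantee a stable coalition structure in every game. Finally, our results do not cover the discrete budgets of \cite{AB}, where agents can trade author positions across projects.

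\section{Appendix}

\noindent\textbf{Theorem~\ref{thm:main}} (restated). \emph{Fix $d>1$ and let $k\to\infty$. With indivisible budgets of arbitrary weights:
\begin{enumerate}
\item alphabetical ordering has $\rho=(1+o(1))(\ln k/\ln(2^d-1))^{d-1}$;
\item every positional scheme has $\rho^*=\Omega((\log\log k)^{d-1})$, and the scores $1/j+H_k/k$ attain this order;
\item for each $\alpha\in(1,d)$, the hybrid scheme has $\rho^*\le C(d,\alpha)$ for all $k\ge2$.
\end{enumerate}}

\begin{proof}
Case 1 is Lemma~\ref{lem:alpha}. Case 2 consists of Lemmas~\ref{lem:poslow} and~\ref{lem:posup}, and Case 3 is Lemma~\ref{lem:hybrid}.
\end{proof}

We start with four tools. The first reduces each upper bound to an estimate of $W=w(O_1\cup O_2)$.

\begin{lemma}\label{lem:tail}
If $\phi_{k,k}\ge1/(2k)$, every stable schedule satisfies $\OPT\le W^d+4Q$.
\end{lemma}
\begin{proof}
The first two tiers contribute at most $W^d$. Let $O_t$ be nonempty, with $t\ge3$, and let $U_t$ be the total utility of the $2k$ agents in $O_{t-2}\cup O_{t-1}$. The $k$ of them with the lowest utilities each have utility at most $U_t/k$, and together they weigh at least $w(O_t)$. One of them refuses their joint project, so $w(O_t)^d/(2k)\le U_t/k$. Finally, $\sum_tU_t\le2Q$.
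\end{proof}

\begin{lemma}\label{lem:thin}
Suppose each agent $i$ of a set $U$ has a positive integer label $\ell_i$, and no label is used more than $m$ times. Then some $S\subseteq U$ has $w(S)\ge w(U)/2$ and $r_i(S)\le2m\ell_i$ for all $i\in S$.
\end{lemma}
\begin{proof}
Let $S=\{i\in U:r_i(U)\le2m\ell_i\}$, and note that $r_i(S)\le r_i(U)$. Let $z_p$ be the weight of the $p$-th member of $U$, with $z_p=0$ for $p>|U|$. A discarded agent with label $\ell$ weighs at most $z_{2m\ell}$. Since $z$ is nonincreasing, the discarded weight is at most $m\sum_{\ell\ge1}z_{2m\ell}\le w(U)/2$.
\end{proof}

The intensity of a family of projects is the sum of their intensities.

\begin{lemma}\label{lem:merge}
Let $m,s$ be positive integers, and let $\mathcal F$ be a family of active projects with intensity at least $m$. Suppose that in each $P\in\mathcal F$ the authors in positions at most $s$ have total weight at least $T$. Then there is a set $S$ with $|S|\le ms$ and $w(S)\ge mT/2$, such that each $i\in S$ belongs to some $P\in\mathcal F$ with $r_i(S)\le2m\,r_i(P)$.
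\end{lemma}
\begin{proof}
Scale down the intensities in $\mathcal F$ so that they sum to $m$. For $r\le s$, let $z_{i,r}$ be the scaled intensity of the projects of $\mathcal F$ in which $i$ has position $r$. Then
\[
\sum_r z_{i,r}\le1,\qquad \sum_i z_{i,r}\le m,\qquad \sum_{i,r}w_iz_{i,r}\ge mT .
\]
The first two families of inequalities are degree constraints in a bipartite graph, whose incidence matrix is totally unimodular. So they have a $0$--$1$ solution, supported within the support of $z$, that also satisfies the third inequality. This gives a set $U$ of at most $ms$ agents with $w(U)\ge mT$. Each agent is labeled by a position it holds in $\mathcal F$, and each label is used at most $m$ times. Apply Lemma~\ref{lem:thin}.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\mathcal F$ be a family of active projects, and let $q^d=\sum_{P\in\mathcal F}x_Pw(P)^d$. Suppose that, for every $T>0$, the members of $\mathcal F$ with weight in $[T,2T)$ have intensity at most $m$. Then $\sum_{P\in\mathcal F}x_Pw(P)\le(2m+1)q$.
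\end{lemma}
\begin{proof}
We may assume $q>0$. Projects of weight at least $q$ contribute at most $q^d/q^{d-1}=q$. For each $j\ge0$, those with weight in $[2^{-j-1}q,2^{-j}q)$ contribute at most $2^{-j}mq$.
\end{proof}

The first step of this proof also shows that every schedule satisfies
\begin{equation}\label{eq:big}
\sum_{P:\ w(P)^d>Q}x_P\,w(P)\le Q^{1/d}.
\end{equation}

\begin{lemma}\label{lem:alpha}
Let $\beta=2^d-1$. Alphabetical ordering has $\rho=(1+o(1))(\log_\beta k)^{d-1}$.
\end{lemma}
\begin{proof}
\emph{Lower bound.} Let $s_1=1$ and $s_{l+1}=\lceil\beta s_l\rceil$. Let $m$ be the largest integer with $s_1+\dots+s_m\le k$. Since $s_l=\Theta(\beta^l)$, we have $m=\log_\beta k+O(1)$. Form $m$ projects, where project $l$ consists of $s_l$ agents of weight $1/s_l$. Then $Q=m$ and $\OPT=m^d$. We show that this structure is stable.

Let $D_r=r^d-(r-1)^d=\int_{r-1}^r d\,z^{d-1}\,\mathrm{d}z$. We have $D_1=1$, $D_2=\beta$, and $D_{r+1}\le2^{d-1}D_r\le\beta D_r$ for $r\ge2$. Hence $r^d\le1+\beta+\dots+\beta^{r-1}$.

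Consider a project $S$ whose first author is in project $l$. Let $f(z)$ be the total weight of the first $z$ agents of projects $l,l+1,\dots,m$, interpolated linearly. At the breakpoint $z=s_l+\dots+s_{l+r-1}$, we have $f(z)^d=r^d\le z/s_l$. The inequality $f(z)^d\le z/s_l$ also holds at $0$, and it extends between breakpoints by convexity. Thus $w(S)^d/|S|\le1/s_l$, and the first author refuses $S$.

\emph{Upper bound.} The function
\[
z\mapsto\ln\big((1+e^z)^d-1\big)=\ln d+z+\ln\int_0^1(1+te^z)^{d-1}\,\mathrm{d}t
\]
is convex, because an integral of log-convex functions is log-convex. Its tangent at $0$ gives $(1+q)^d-1\ge\beta q^c$ for all $q>0$, where $c=d2^{d-1}/\beta$.

Fix a stable structure, and call its projects with at most $k/2$ authors small. Let $P,P'$ be distinct small projects, where $P$ pays at least as much per author as $P'$. Their union does not block, so
\[
\frac{(w(P)+w(P'))^d}{|P|+|P'|}\le\frac{w(P)^d}{|P|},
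\qquad\text{and therefore}\qquad
\frac{|P'|}{|P|}\ge\beta\left(\frac{w(P')}{w(P)}\right)^c .
\]
Let $T_1\ge T_2\ge\cdots$ be the weights of the small projects. List the $j$ heaviest of them by nonincreasing payoff, and multiply the inequalities for consecutive projects. Both sides telescope, giving $k\ge\beta^{j-1}(T_j/T_1)^c$.

With $M=\lceil\log_\beta k\rceil$, it follows that $T_{M+1+j}\le\beta^{-j/c}Q^{1/d}$ for $j\ge0$. By H\"older's inequality, the $M$ heaviest small projects weigh at most $M^{1-1/d}Q^{1/d}$. So the small projects have total weight at most $(M^{1-1/d}+O(1))Q^{1/d}$.

Every agent outside the small projects has utility at most $2Q/k$. By stability, any set of at most $k$ such agents weighs at most $(2Q)^{1/d}$. Hence $W\le(M^{1-1/d}+O(1))Q^{1/d}$, and Lemma~\ref{lem:tail} completes the proof.
\end{proof}

\begin{lemma}\label{lem:poslow}
Every positional scheme has $\rho^*=\Omega((\log\log k)^{d-1})$.
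\end{lemma}
\begin{proof}
Normalize $a_1=1$, and let $k$ be sufficiently large in terms of $d$. Let $R=\lceil\ln\ln k\rceil$, and let $\sigma$ attain $g=\max_s\phi_{s,s}s^d$. There are three cases.

\emph{(a) $A_k>(\ln k)^{1/3}$.} Take $k$ agents with the nonincreasing weights $w_j=a_j/A_j$. For $j\ge2$ we have $A_j\le2A_{j-1}$, so $w_j\ge\frac12\ln(A_j/A_{j-1})$. Thus $w(N)\ge\frac12\ln A_k$.

Take a stable schedule, which exists by Lemma~\ref{lem:exist}. Let $P$ be an active project with $s$ authors. Let $p\ge0$ be the largest index with $A_p\le A_s/2$, where $A_0=0$, and let $P'$ consist of the first $p$ authors of $P$. If $p\ge1$, some author refuses $P'$. That author has the same position in both projects, so $w(P')^d/A_p\le w(P)^d/A_s$. Hence $w(P')\le2^{-1/d}w(P)$, which also holds if $p=0$.

The author of $P$ in position $j>p$ weighs at most $w_j\le2a_j/A_s$. So $w(P\setminus P')\le2$, and $w(P)\le c:=2/(1-2^{-1/d})$. Therefore $Q\le c^{d-1}w(N)$, while $\OPT=w(N)^d$. The ratio is at least $(\ln\ln k/(6c))^{d-1}$.

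\emph{(b) $\sigma\le k/R$.} Divide $k\sigma$ agents of weight $1$ into $k$ projects of size $\sigma$. Every agent receives at least $g$, so the last author of any project refuses it. The ratio is $(k/\sigma)^{d-1}\ge R^{d-1}$.

\emph{(c) $A_k\le(\ln k)^{1/3}$ and $\sigma>k/R$.} Let $H=H_{\lfloor k/R\rfloor}$. Choose $j\le k/R$ to minimize $ja_j$, so that $ja_j\le A_k/H$. Put $J=Rj\le k$, and define $h$ by
\[
(Jh)^d=R^{d-1}Jk^d .
\]
Then $h>1$ and $Jh\ge k$. We use heavy agents of weight $h$ and light agents of weight $1$.

Call a project \emph{admissible} if it has between $1$ and $J$ heavy authors and pays each light author at least $g$. Among admissible projects, let $P$ maximize the payoff of the last heavy author, and call this payoff $F$. The project with one heavy and $\sigma-1$ light authors is admissible, so
\[
F\ge\frac{\sigma^d}{A_k}\ge\frac{k^d}{R^dA_k}.
\]
Let $P$ have $b$ heavy authors. If $b\ge j$, then
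\[
F\le a_j(2Jh)^d=2^dR^dk^d\,ja_j\le 2^dR^dk^dA_k/H .
\]
Together these give $H\le2^dR^{2d}(\ln k)^{2/3}$, which is false for large $k$. Hence $b<j=J/R$.

Form a game and a structure from $\lfloor J/b\rfloor$ copies of $P$. Heavy agents receive at least $F$, and light agents at least $g$. So no project of light agents blocks. There are at most $J$ heavy agents, so any other blocking project would be admissible and would pay its last heavy author more than $F$. Thus the structure is stable.

The heavy agents number at least $J/2$ and fit in one project, so $\OPT\ge(Jh/2)^d$. On the other hand,
\[
Q\le\frac Jb(bh+k)^d\le2^{d-1}\Big((b/J)^{d-1}(Jh)^d+Jk^d\Big)\le\frac{2^d(Jh)^d}{R^{d-1}} .
\]
The ratio is at least $R^{d-1}/4^d$.
\end{proof}

\begin{lemma}\label{lem:posup}
The scores $a_j=1/j+H_k/k$ give $\rho^*=O((\log\log k)^{d-1})$.
\end{lemma}
\begin{proof}
Use the formula for $a_j$ for all $j\ge1$. If $M\ge1$ and $p\le Mr$, then $a_p\ge a_r/M$. Since $H_s/s$ is decreasing, $H_s\le A_s\le2H_s$ for $s\le k$. In particular, $\phi_{k,k}\ge1/(2k)$.

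Choose an integer $m$, depending only on $d$, such that $\kappa=1+\ln m$ satisfies
\[
(m/2)^d>8m\kappa\,2^d .
\]
Note that $H_{ms}\le H_s+\ln m\le\kappa H_s$. Fix a stable schedule. Call an active project \emph{small} if it has at most $k/m$ authors, and \emph{ordinary} if it is not small and its reward is at most $Q$.

\emph{Small projects.} Divide them into at most $L=1+\lfloor\log_2H_k\rfloor$ classes according to $\lfloor\log_2H_{|P|}\rfloor$. Suppose that the projects of one class with weight in $[T,2T)$ have intensity at least $m$. Let $s$ be their largest size. Lemma~\ref{lem:merge} gives a project $S$ with $|S|\le ms\le k$ and $w(S)\ge mT/2$. For $i\in S$, let $P$ be the corresponding project and let $r=r_i(P)$. Then $A_{|S|}\le2\kappa H_s\le4\kappa A_{|P|}$, so
\[
v_i(S)\ge\frac{a_r}{2m}\cdot\frac{(mT/2)^d}{4\kappa A_{|P|}}>\frac{a_r(2T)^d}{A_{|P|}}\ge u_i .
\]
Thus $S$ blocks, a contradiction. Lemma~\ref{lem:sum} therefore applies to each class, and H\"older's inequality gives
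\begin{equation}\label{eq:small}
\sum_{P\text{ small}}x_Pw(P)\le(2m+1)L^{1-1/d}Q^{1/d}.
\end{equation}

\emph{Ordinary projects.} Let $E$ be the set of agents whose ordinary projects have intensity at least $\frac12$. Every other agent spends more than half of its time on projects counted in \eqref{eq:big} or \eqref{eq:small}. Hence $w(N\setminus E)=O(L^{1-1/d}Q^{1/d})$.

For $i\in E$, let $z_i$ be the minimum of $w(P)^d/r_i(P)$ over the ordinary projects containing $i$. Label the members of $E$ by $1,2,\dots$ in nonincreasing order of $z_i$. Suppose $i$ has label $\ell$. In an ordinary project $P$, the agents with labels at most $\ell$ hold positions at most $w(P)^d/z_i$. Counting their time gives $\ell/2\le Q/z_i$, that is, $z_i\le2Q/\ell$. An ordinary project has $A_{|P|}\ge H_{|P|}\ge H_k/\kappa$. Using the project that attains $z_i$, we get
\[
u_i\le\frac{\kappa}{H_k}\Big(z_i+\frac{QH_k}{k}\Big)\le\frac{2\kappa Q\,a_\ell}{H_k}.
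\]

Now let $U\subseteq E$ be nonempty with $|U|\le k$. The labels are distinct, so Lemma~\ref{lem:thin} gives a project $S\subseteq U$ in which the author with label $\ell$ receives at least $a_\ell(w(U)/2)^d/(4H_k)$. Some author refuses $S$, so $w(U)^d\le2^{d+3}\kappa Q$.

Applying this to $E\cap O_1$ and $E\cap O_2$ yields $W=O(L^{1-1/d}Q^{1/d})$. Since $L=O(\log\log k)$, Lemma~\ref{lem:tail} completes the proof.
\end{proof}

\begin{lemma}\label{lem:hybrid}
For $1<\alpha<d$, the hybrid scheme has $\rho^*\le C(d,\alpha)$ for all $k\ge2$.
\end{lemma}
\begin{proof}
Let $\zeta=\sum_{r\ge1}r^{-\alpha}$, so that $j^{-\alpha}/\zeta\le\phi_{s,j}\le j^{-\alpha}$ for $s<k$. Since $\alpha<d$, we can fix an integer $m$ with
\[
(m/4)^d>\zeta\,2^d(2m)^\alpha .
\]
Fix a stable schedule. All shares are at least $k^{-\alpha}/\zeta$, and each tier is refused by one of its members, so $\OPT\le\zeta k^\alpha Q$. This settles bounded $k$. Since $\alpha>1$, we may therefore assume that $k>m$ and $k^{\alpha-1}>4^dm^\alpha$. Put $s=\lfloor(k-1)/m\rfloor\ge1$. Then $ms<k$ and $s+1\ge k/m$.

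Fix $T>0$, and consider the active projects with fewer than $k$ authors and weight in $[T,2T)$. We claim that their intensity is less than $5m$. Call such a project \emph{top-heavy} if the authors in positions at most $s$ hold at least half of its weight.

Suppose the top-heavy projects have intensity at least $m$. Lemma~\ref{lem:merge} gives a set $S$ with $|S|<k$ and $w(S)\ge mT/4$. If $i\in S$ has position $r$ in the corresponding active project, then
\[
v_i(S)\ge\frac{(mT/4)^d}{\zeta(2mr)^\alpha}>\frac{(2T)^d}{r^\alpha}\ge u_i .
\]
So $S$ blocks, a contradiction.

Suppose instead that the projects that are not top-heavy have intensity at least $4m$. Let $D$ be the set of agents who hold a position greater than $s$ in one of them. Then $w(D)\ge4m\cdot T/2$. Each $i\in D$ satisfies
\[
w_i\le\frac{2T}{s+1}\le\frac{2Tm}{k},\qquad\qquad u_i\le(2T)^d\Big(\frac mk\Big)^\alpha .
\]
It follows that $|D|\ge k$. Take the authors after position $s$ in one of these projects, and add other members of $D$ until there are exactly $k$. This team weighs at least $T/2$ and shares its reward equally. Each member receives at least $(T/2)^d/k>(2T)^d(m/k)^\alpha$, so the team blocks. This contradiction proves the claim.

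By Lemma~\ref{lem:sum},
\begin{equation}\label{eq:short}
\sum_{|P|<k}x_Pw(P)\le(10m+1)Q^{1/d}.
\end{equation}
Let $E$ be the union of the active projects with $k$ authors and reward at most $Q$. An agent outside $E$ spends all of its time on projects counted in \eqref{eq:big} or \eqref{eq:short}. Hence $w(N\setminus E)\le(10m+2)Q^{1/d}$.

Each member of $E$ has utility at most $Q/k$. By stability, any $k$ members of $E$ weigh at most $Q^{1/d}$. The same holds for smaller subsets, because $E$ is either empty or has at least $k$ members. Therefore $W\le(10m+4)Q^{1/d}$, and Lemma~\ref{lem:tail} gives $\OPT\le\big((10m+4)^d+4\big)Q$.
\end{proof}

\end{document}
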